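\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Cooperation in lot-sizing problems with uncertain demand: the effect of irreversible orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study firms that pool their orders and technologies over $T$ periods. Demand is random, every order has a setup cost, shortages are backlogged, and stock cannot be discarded before the horizon ends. With known demand the whole cost can be allocated so that no coalition wishes to leave. We determine how much of the expected cost can be so allocated under uncertainty.

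Suppose that costs are constant over time, that the lead time is fixed, and that the backlogging cost $b$ is at least the holding cost $h$. Over all demand processes with finitely many scenarios, the worst ratio of the total cost to the largest stable charge has order $\ln T/\ln\ln T$ if delivery is immediate. It has order $\ln T/\ln\ln T+\min\{T,b/h\}^{1/3}$ if the lead time is positive. The upper bounds are attained by unit prices, computable in time polynomial in the size of the scenario tree. If, in addition, aggregate demand is identically distributed and independent of the past, the same prices recover a constant fraction of the cost. If setup, holding and backlogging costs may vary over time, the worst ratio for $n$ firms is exactly the reciprocal of the smallest weight in a minimal balanced collection, which is $n^{\Theta(n)}$.
\end{abstract}

\section{Introduction}

Firms share inventory for two reasons: joint orders save setup costs, and joint stock absorbs uncertainty. Each reason alone is known to support stable cooperation. The standard dynamic inventory model of Scarf (1960) contains both, and much less is known about cooperation in it.

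The first reason is the subject of lot-sizing games. Van den Heuvel et al.\ (2007) prove that economic lot-sizing games have a nonempty core. Chen and Zhang (2016) allow backlogging and concave ordering costs, and compute a core-allocation by duality. Guardiola et al.\ (2009) let each coalition use the cheapest technologies of its members. Guardiola et al.\ (2021), our starting point, add setup costs to that model and prove that the resulting setup-inventory games (henceforth, SI-games) are totally balanced. Their proof recombines the ordering plans of a balanced collection of coalitions into plans for the grand coalition. It uses the knowledge of all future demands.

The second reason is the subject of inventory centralization games. Hartman et al.\ (2000) and M\"uller et al.\ (2002) establish that newsvendor games have a nonempty core. Chen and Zhang (2009) and Chen (2009) allow concave ordering costs or quantity discounts when there is a single ordering opportunity. Dynamic models with linear costs can be treated by duality, see Toriello and Uhan (2017). Klijn and Slikker (2005) obtain a nonempty core in a location-inventory model with identical and independent demand processes.

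On the other hand, Levi and Shi (2013) give constant-factor approximation algorithms for the stochastic lot-sizing problem of one firm. Their benchmark is a single optimal policy. Stability requires a comparison with a weighted family of policies, each facing a different part of the demand. To our knowledge, the worst case of that comparison has not been determined for the classical model.

In this paper we determine it. We measure stability by the \emph{gap} of a game: the cost of the grand coalition divided by the largest amount that can be charged without any coalition paying more than its own cost. The gap is one exactly when the core is nonempty. Our contribution has three parts.

\begin{itemize}
\item If setup, holding and backlogging costs vary over time, as they may in SI-games, the worst gap for $n$ firms is the reciprocal of the smallest weight in a minimal balanced collection. It grows as $n^{\Theta(n)}$ and is attained with two periods and two scenarios (Theorem \ref{th:vary}).

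\item Our main result concerns costs that are constant over time, with $b\geq h$ and a fixed lead time $L$. The worst gap has order $\ln T/\ln\ln T$ if $L=0$, and order $\ln T/\ln\ln T+\min\{T,b/h\}^{1/3}$ if $L\geq1$ (Theorem \ref{th:main}). The upper bound does not depend on the number of firms. The gap is unbounded even when demands in different periods are independent.

\item If costs are constant over time and aggregate demand is regular, for instance identically distributed and independent of the past, the gap is bounded independently of $n$, $T$ and the costs (Theorem \ref{th:reg}).
\end{itemize}

All our unstable examples have the same cause. Many coalitions know exactly how much they will need, while the grand coalition does not. As it cannot undo an excessive order, it must keep placing small ones. The upper bound shows that this cannot go on for long. Each time the grand coalition runs short while the coalitions hardly order, its next shortage is much smaller.

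\section{Model}

There are $T$ periods and finitely many scenarios, each of positive probability. Information is described by a filtration $(\F_t)_{t=0}^T$, or equivalently by a scenario tree. In period $t$ the demand $d_t\geq0$ is observed, and then an order may be placed. It arrives in time for the demand of period $t+L$, where $0\leq L<T$. Thus $L=0$ is the timing of lot-sizing, and $L=1$ is the timing of Scarf (1960), in which an order precedes the demand it serves. Quantities are real numbers.

For any sequence $w$ we write
\[
w(s,t):=\sum_{s<r\leq t}w_r,
\]
and all sequences vanish at indices $r\leq0$.

An \emph{ordering plan} is an adapted nondecreasing sequence $(Q_t)_{t\leq T-L}$, where $Q_t$ is the total quantity ordered up to period $t$. The \emph{position} in period $t$ is $Q_t-d(0,t)$. The stock and the backlog at the end of period $u$ are
\[
I_u=(Q_{u-L}-d(0,u))^+,\qquad E_u=(d(0,u)-Q_{u-L})^+ .
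\]
Let $k_t,h_t,b_t\geq0$ be the setup, unit holding and unit backlogging costs. The unit purchasing price $p\geq0$ is constant over time, and the final surplus or deficit is settled at this price. Hence the expected cost of a plan is
\[
\Ex\Big[\sum_{t=1}^{T-L}k_t\mathbf 1\{Q_t>Q_{t-1}\}+\sum_{u=1}^T(h_uI_u+b_uE_u)+p\,d(0,T)\Big].
\]
An optimal plan exists, since each of the finitely many setup patterns leaves a linear program.

\section{Cooperation in lot-sizing with uncertain demand}

A \emph{stochastic SI-situation} consists of a set of firms $N$, with $|N|=n$, which share the filtration and the lead time. Firm $i$ has an adapted demand $d^i$ and costs $k^i_t,h^i_t,b^i_t,p^i$. Demands may be arbitrarily dependent. As in Guardiola et al.\ (2021), a coalition $S$ faces $d^S=\sum_{i\in S}d^i$, and each of its cost parameters is the minimum over its members. Its optimal expected cost is $c(S)$.

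We call $x\in\mathbb R^N$ \emph{stable} if $x(S):=\sum_{i\in S}x_i\leq c(S)$ for all $S\subseteq N$. The \emph{gap} is
\[
\frac{c(N)}{\max\{x(N):x\text{ stable}\}},
\]
with $0/0=1$. Multiplicative relaxations of the core of this kind go back to Faigle and Kern (1993).

By linear programming duality (Bondareva, 1963; Shapley, 1967), the denominator is the minimum of $\sum_S\lambda_Sc(S)$ over all $\lambda\geq0$ with $\sum_{S\ni i}\lambda_S=1$ for every $i$. The minimum is attained at a vertex. The supports of the vertices are the \emph{minimal balanced collections}, and the incidence vectors of such a collection are linearly independent. Let $1/\gamma_n$ be the smallest positive weight that occurs at a vertex for $n$ firms.

The following lemma produces games in which only unpredictable coalitions pay.

\begin{lemma}\label{le:two}
Let $v\in\mathbb R^N$ with $v(N)>0$. There is a stochastic SI-situation with $L=0$, two periods and two scenarios such that $c(N)=1$, $c(S)\leq1$ for all $S$, and $c(S)=0$ whenever $v(S)=0$.
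\end{lemma}

\begin{proof}
All firms have the same costs, and $p=0$. In period 1 all costs and demands vanish. In period 2 we set $k_2=2$ and $h_2=b_2=4/v(N)$. The demand vector is $a$ or $a+v$ with equal probability, where $a$ is chosen so that both are nonnegative.

A coalition can order its smaller demand in period 1 and order again if necessary. This costs at most 1, and nothing if $v(S)=0$. If $N$ orders at least $a(N)+v(N)/2$ in period 1, it pays at least 2 for holding in the first scenario. Otherwise it pays at least 2, for a setup or for backlog, in the second.
\end{proof}

\begin{example}
Take three firms and $v=(-1,1,1)$, with these demands in period 2:
\[
\begin{array}{|c||c|c|c||c|c|c||c|}\hline
&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&N\\\hline
\text{Scenario 1}&1&0&0&1&1&0&1\\\hline
\text{Scenario 2}&0&1&1&1&1&2&2\\\hline
\end{array}
\]
Adding the constraints of the three pairs gives $2x(N)\leq0+0+1$ for every stable $x$. Since $c(N)=1$, the core is empty.
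\end{example}

\begin{theorem}\label{th:vary}
The largest gap of a stochastic SI-situation with $n$ firms is $\gamma_n$. It is attained with $L=0$, two periods and two scenarios. Moreover, $\gamma_n=n^{\Theta(n)}$.
\end{theorem}

\begin{proof}
Take an optimal vertex $\lambda$ and optimal plans $Q^S$, and let $N$ follow $\sum_S\lambda_SQ^S$. By convexity, its holding, backlogging and purchasing costs are at most the weighted sums of those of the coalitions. It orders only when some coalition of weight at least $1/\gamma_n$ does. Hence $c(N)\leq\gamma_n\sum_S\lambda_Sc(S)$.

Conversely, take a vertex with $\lambda_R=1/\gamma_n$. By linear independence there is $v$ with $v(R)=1$ and $v(S)=0$ for all other $S$ in the support. Then $v(N)=\lambda_R>0$. Lemma \ref{le:two} gives a game with $c(N)=1$ and $\sum_S\lambda_Sc(S)\leq1/\gamma_n$.

Cramer's rule and Hadamard's inequality give $\gamma_n\leq n^{n/2}$. For the lower bound we use a theorem of Alon and Vu (1997): there are nonsingular $r\times r$ zero-one matrices $B$ for which the largest absolute value of an entry of $B^{-1}$ is $M=r^{(1/2+o(1))r}$. Say $|(B^{-1})_{ij}|=M\geq1$.

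Regard the rows of $B$ as sets $S_1,\dots,S_r$ of $r$ firms. Choose $v$ on these firms with $v(S_j)=1$ and $v(S_l)=0$ for $l\neq j$. Add a set $C$ of $r+2$ firms, each with value $1/(r+2)$. Give every firm $a$ introduced so far a mirror firm $a'$ with $v_{a'}=-v_a$. Finally, add a firm $0$ with $v_0=1/(r+2)$. There are $4r+5$ firms, and $v(N)>0$.

Let $x$ be stable in the game of Lemma \ref{le:two}, and put $G=-x(N\setminus\{0\})$. Since $x_a+x_{a'}\leq0$ for each pair, we have $G\geq0$ and $x(R)+x(R')\geq-G$ for every set $R$ with mirror set $R'$. It follows that $|x(S_l)|\leq G$ for $l\neq j$, and that $|x_i|\leq1+G$. The identity $x_i=\sum_l(B^{-1})_{il}\,x(S_l)$ then gives $x(S_j)\leq1/M+rG$. The coalitions $C\cup S_j'$ and $\{0,a'\}$, for $a\in C$, cost nothing. Therefore
\[
(r+2)x_0\leq-x(C')\leq x(C)+G\leq x(S_j)+2G\leq 1/M+(r+2)G .
\]
So $x(N)=x_0-G\leq1/M$. After adding firms without demand, we obtain $\gamma_n\geq M$ for all $n\geq4r+5$.
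\end{proof}

\section{Owen points for stationary costs}

From now on costs are \emph{stationary}: they may differ among firms but not over time. We write $k,h,b>0$ for the costs of the grand coalition and $d=d^N$ for its demand. We put
\[
\Lambda:=\max\{m\in\mathbb N:m^m\leq T\},\qquad
\rho:=\begin{cases}1&\text{if }L=0,\\ \min\{T,\max\{1,b/h\}\}&\text{if }L\geq1.\end{cases}
\]
Note that $\Lambda=(1+o(1))\ln T/\ln\ln T$.

We obtain allocations from dual prices, following Owen (1975). For an adapted $w$ with $0\leq w\leq d$, let $LP(w)$ be the following linear program. Its variables are nonnegative adapted sequences $y_t,A_t$ for $1\leq t\leq T-L$, and $I_u,E_u$ for $1\leq u\leq T$. They stand for the setups, the positive part of the position, the stock and the backlog. The objective is to minimize $\Ex V$, where
\[
V:=k\sum_ty_t+h\sum_uI_u+b\sum_uE_u .
\]
In every scenario and for all $0\leq s\leq t\leq t'\leq T-L$, with $u=t+L$ and $u'=t'+L$, we require
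\begin{align}
w(s,u)&\leq A_s+E_u+y(s,t)\,d(s,u),\label{c1}\\
w(s,u)&\leq I_s+E_u+y(s-L,t)\,d(s,u),\label{c2}\\
w(s,u')&\leq A_s+E_u+E_{u'}+y(s,t)\,d(s,u)+y(s,t')\,d(u,u'),\label{c3}\\
A_t&\geq A_s-w(s,t),\qquad I_u\geq A_t-w(t,u),\label{c4}\\
A_s&\geq I_s,\qquad I_v\geq I_s-w(s,v)\quad(s\leq v\leq T),\label{c5}\\
E_v&\geq w(0,v)\quad(v\leq L).\label{c6}
\end{align}
Constraints (\ref{c1})--(\ref{c3}) are modelled on the $(\ell,S)$ inequalities of Barany et al.\ (1984), which Guan et al.\ (2006) use on scenario trees. The coefficients of the variables depend on $d$ but not on $w$.

Fix an optimal dual solution of $LP(d)$. It is dual feasible for every $LP(w)$, and its objective value there is a linear function $\pi(w)$. Thus $\pi$ assigns a unit price, possibly negative, to each node of the tree. The corresponding \emph{Owen point} is
\[
o_i:=\pi(d^i)+p^N\,\Ex\, d^i(0,T),\qquad i\in N .
\]
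For rational data it can be computed in time polynomial in the size of the situation, with the tree given explicitly.

\begin{proposition}\label{pr:stable}
Every Owen point is stable.
\end{proposition}

\begin{proof}
Let $w=d^S$. Given a plan of $S$, let $y$ be its setup indicators, $A$ the positive part of its position, and $I,E$ its stock and backlog. We check that they are feasible for $LP(w)$.

If there is an order in $(s,t]$, then (\ref{c1}) follows from $w\leq d$. Otherwise $Q_t=Q_s$, so $E_u\geq w(s,u)-A_s$. The same argument on $(s-L,t]$ gives (\ref{c2}). Constraint (\ref{c3}) is clear if there is an order in $(s,t]$, and it follows from (\ref{c1}) if there is none in $(s,t']$. In the remaining case $w(s,u)\leq A_s+E_u$ and $w(u,u')\leq y(s,t')d(u,u')$. Constraints (\ref{c4})--(\ref{c6}) hold because $Q$ is nondecreasing and starts at zero.

By weak duality $\pi(d^S)\leq\Ex V$. The cost parameters of $N$ do not exceed those of $S$, so $o(S)\leq c(S)$.
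\end{proof}

Now fix an optimal solution $(y,A,I,E)$ of $LP(d)$, so that $\Ex V=\pi(d)$. To prove $c(N)\leq\Gamma\,o(N)$ with $\Gamma\geq1$, it suffices to find a plan whose expected setup, holding and backlogging cost is at most $\Gamma\,\Ex V$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t$ with $y(\tau_j,t)\geq1/4$, if there is one. \emph{Block} $j$ consists of the periods from $\tau_j$ up to but excluding $\tau_{j+1}$, and the last block ends at $T-L$. The number $J$ of blocks other than block 0 satisfies
\begin{equation}\label{eq:J}
kJ\leq4k\sum_ty_t\leq4V .
\end{equation}
Our plans never order in block 0. For $t$ in that block, (\ref{c1}) with $s=0$ bounds the backlog in period $t+L$ by $\frac43E_{t+L}$. By (\ref{c6}), the backlog in a period $v\leq L$ is at most $E_v$.

Set
\[
\sigma:=\frac{k}{h\rho^{2/3}},\qquad\theta:=\frac{2k\rho^{1/3}}{hT},\qquad\text{so that}\quad\frac{2\sigma}{\theta}=\frac T\rho .
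\]
A \emph{review} in period $t$ raises the position to $A_t+\theta$, and the plan orders only at reviews. By (\ref{c4}) the position never exceeds $A_t+\theta$, so all orders are nonnegative. For $t>\tau_1$ let $s=s(t)$ be the last review before $t$. A review takes place in period $t\geq\tau_1$ in each of the following cases:
\begin{itemize}
\item[(a)] $\tau_j\leq t\leq\tau_j+L$ for some $j\geq1$;
\item[(b)] case (a) fails and $y(s,t)I_s>\sigma$;
\item[(c)] period $t-L$ is critical.
\end{itemize}
Here a period $t>\tau_1$ is \emph{critical} if (a) and (b) fail at $t$ and, with $u=t+L$,
\begin{equation}\label{eq:crit}
d(s,u)-A_s-\theta>4E_u .
\end{equation}
Whether $t$ is critical is known in period $t+L$, so the plan is adapted. For a critical period we put $e(t):=y(s,t)\,d(s,u)$.

The next lemma is the key step. It shows that the values $e(t)$ shrink very fast inside a block.

\begin{lemma}\label{le:crit}
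In every scenario, each block contains at most $(L+1)^2(\Lambda+1)$ critical periods, and their values $e(t)$ add up to at most $4(L+1)^2\sigma$. If $\rho=T$, there are no critical periods.
\end{lemma}

\begin{proof}
Let $t$ be critical in block $j$. Since (a) fails, $s\geq\tau_j+L$, and hence $y(s-L,t)<1/4$. By (\ref{eq:crit}), $E_u<d(s,u)/4$. So (\ref{c2}) gives $d(s,u)\leq2I_s$, and $e(t)\leq2\sigma$ because (b) fails. Also, (\ref{c1}) and (\ref{eq:crit}) give $4E_u<E_u+e(t)-\theta$. Therefore
\begin{equation}\label{eq:range}
\theta<e(t)\leq2\sigma .
\end{equation}
This is impossible if $\rho=T$.

Let $t'$ be a later critical period of the same block with $s':=s(t')\geq u$, and put $u'=t'+L$. Since $d(s,u)\geq A_s+E_u$, constraint (\ref{c3}) gives
\[
d(u,u')\leq E_{u'}+e(t)+y(s,t')\,d(u,u').
\]
Here $y(s,t')<1/4$ and $E_{u'}<d(s',u')/4\leq d(u,u')/4$. Thus $d(s',u')\leq d(u,u')\leq2e(t)$, that is,
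\begin{equation}\label{eq:shrink}
e(t')\leq2y(s',t')\,e(t).
\end{equation}

A critical period forces a review $L$ periods later, unless the ordering horizon ends first. So at most $L+1$ critical periods have the same value of $s(\cdot)$. Number the reviews consecutively. Label each critical $t$ by the number of $s(t)$ modulo $L+1$, together with the rank of $t$ among the critical periods with that value $s(t)$. There are at most $(L+1)^2$ labels. The review following $s(t)$ is not earlier than $t$. Hence $s(t')\geq t+L$ whenever $t<t'$ have the same label.

Suppose that $m+1$ critical periods of the block share a label, with $m\geq1$. Then (\ref{eq:shrink}) applies to each consecutive pair. The $m$ factors $2y(s',t')$ come from disjoint intervals of the block, so their sum is at most $1/2$. In particular $e$ at least halves at each step, and its sum over the label is at most $4\sigma$. By (\ref{eq:range}) and the inequality of arithmetic and geometric means, $\theta<2\sigma(2m)^{-m}$. So $m^m\leq T$, and $m\leq\Lambda$.
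\end{proof}

\begin{theorem}\label{th:upper}
In a stochastic SI-situation with stationary costs $k,h,b>0$, every Owen point $o$ is stable and satisfies
\[
c(N)\leq29(L+1)^2\big(\Lambda+\rho^{1/3}\big)\,o(N).
\]
\end{theorem}

\begin{proof}
We bound the cost of the above plan in each scenario.

\emph{Holding.} By (\ref{c4}), the stock in period $u$ is at most $I_u+\theta$. There is no stock if $J=0$. So holding costs at most $h\sum_uI_u+2k\rho^{1/3}J$.

\emph{Setups.} There are at most $(L+1)J$ reviews of type (a). By Lemma \ref{le:crit}, there are at most $(L+1)^2(\Lambda+1)J$ of type (c). A review of type (b) satisfies
\[
k\,y(s,t)+hI_s\geq2\sqrt{kh\sigma}=2k\rho^{-1/3}.
\]
Different reviews use different terms of $V$ here. So those of type (b) cost at most $\rho^{1/3}V/2$ in total.

\emph{Backlogging.} Let $t\geq\tau_1$ and $u=t+L$. If $t$ is a review, (\ref{c1}) with $s=t$ bounds the backlog in period $u$ by $E_u$. Otherwise the backlog is $(d(s,u)-A_s-\theta)^+$. This is at most $4E_u$ if $t$ is not critical. If $t$ is critical, it is at most $E_u+e(t)$ by (\ref{c1}).

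A critical period that is not a review can exist only if $L\geq1$ and $\rho<T$. In that case $b\leq\rho h$, so $b\sigma\leq k\rho^{1/3}$. By Lemma \ref{le:crit}, backlogging costs at most $4b\sum_uE_u+4(L+1)^2k\rho^{1/3}J$.

Adding the three parts and using (\ref{eq:J}), the cost is at most
\[
4V+\tfrac12\rho^{1/3}V+(L+1)^2\big(3\Lambda+6\rho^{1/3}\big)kJ\leq29(L+1)^2\big(\Lambda+\rho^{1/3}\big)V .
\]
Taking expectations and applying Proposition \ref{pr:stable} completes the proof.
\end{proof}

\section{Unstable situations}

We now show that no allocation, whether based on prices or not, improves the order of Theorem \ref{th:upper}. In this section all firms have the same stationary costs $k>0$ and $b\geq h>0$. We take $p=0$, and the filtration is generated by the demands.

In the first construction, customers move at random between one firm and the others.

\begin{proposition}\label{pr:log}
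Let $m\geq2$, $\Delta=\max\{1,\lceil Lb/h\rceil\}$ and $T\geq3\Delta m^{2m}$. There is a situation with $m+1$ firms, in which the demand vectors of different periods are independent, whose gap is at least $m/28$.
\end{proposition}

\begin{proof}
The firms are $0,1,\dots,m$. Starting in period $L+1$ there are $m$ consecutive stages, and stage $j$ lasts $\Delta_j=\Delta m^{2j}$ periods. They fit in the horizon, and $\Delta_j\geq2L$. Put $\ell_j=4mk/(h\Delta_j)$.

A fair coin is tossed in the first period of stage $j$. On heads, firm 0 demands $\ell_j$. On tails, each of the firms $1,\dots,m$ demands $\ell_j/(m-1)$. There is no other demand.

Consider any plan of $N$, and let $z$ be its position just before stage $j$. Suppose first that $z\geq\ell_j+\ell_j/(2m)$. On heads, at least $\ell_j/(2m)$ units are held during the last $\Delta_j-L\geq\Delta_j/2$ periods of the stage, which costs at least $k$. Now suppose that $z$ is smaller. On tails, the plan either orders during the stage or carries a backlog of at least $\ell_j/(2m)$ in those periods. Again it pays at least $k$. Hence $c(N)\geq mk/2$.

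For $i\geq1$, the coalition $N\setminus\{i\}$ has demand $\ell_j$ in stage $j$ whatever the coin shows. It can order $\sum_j\ell_j$ in period 1. The amount $\ell_j$ is then held for $\sum_{l<j}\Delta_l\leq2\Delta_j/m^2$ periods, at a cost of at most $8k/m$. So $c(N\setminus\{i\})\leq9k$.

The coalition $N\setminus\{0\}$ can order each demand when it is observed. Since $\sum_j\ell_j\leq8k/(h\Delta m)$, it pays at most $mk+2bL\sum_j\ell_j\leq mk+8k$.

These $m+1$ coalitions cover each firm $m$ times. Thus every stable $x$ satisfies $m\,x(N)\leq10mk+8k$, and $x(N)\leq14k$.
\end{proof}

The second construction needs a positive lead time. A single demand arrives at an unknown date, and it is larger the later it comes.

\begin{proposition}\label{pr:cube}
Let $L\geq1$, and let $m\geq2$ be an even integer with $2Lm^3\leq\min\{T,b/h\}$. There is a situation whose gap is at least $(m-2)/16$.
\end{proposition}

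\begin{proof}
Put $\ell=k/(hmL)$ and $u_j=1+jL$, and let $\xi$ be uniform on $\{1,\dots,m\}$. For each $j=1,\dots,m$ there is a group of $m+j$ firms. In period $u_\xi$, every firm of group $\xi$ demands $\ell/m$. There is no other demand. So the total demand is $D_j=\ell(1+j/m)$ when $\xi=j$.

We define coalitions $S_1,\dots,S_{2m}$. Firm $i$ of group $j$ belongs to $S_{i+1},\dots,S_{i+m}$, with indices taken cyclically in $\{1,\dots,m+j\}$. Each firm lies in $m$ coalitions. Coalition $S_g$ has demand $\ell$ if $\xi\geq j_g:=\max\{1,g-m\}$, and no demand otherwise.

Whether $\xi\geq j_g$ is known in period $u_{j_g}-L=u_{j_g-1}$. If so, let $S_g$ order $\ell$ in that period. It pays at most $k+h\ell mL=2k$. Hence every stable $x$ satisfies $x(N)\leq4k$.

Now consider a plan of $N$. On the event $\xi\geq j$, the quantity delivered by period $u_j$ is a constant $z_j$. Let $\nu$ be the number of orders placed up to period $u_{m/2}-L$ when $\xi\geq m/2$. Their expected cost is at least $\nu k/2$.

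The numbers $z_1,\dots,z_{m/2}$ take at most $\nu+1$ values, while consecutive $D_j$ differ by $\ell/m$. So at least $m/2-\nu-1$ indices $j\leq m/2$ satisfy $|z_j-D_j|\geq\ell/(2m)$. When $\xi=j$, a deficit is backlogged for at least one period. A surplus is held for at least $T/2$ periods, since $mL\leq T/2$. Each such index therefore adds at least
\[
\frac1m\cdot\min\Big\{b,\frac{hT}2\Big\}\cdot\frac{\ell}{2m}\geq\frac{k\min\{T,b/h\}}{4Lm^3}\geq\frac k2
\]
to the expected cost. It follows that $c(N)\geq(m-2)k/4$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix the lead time $L$. Let $T\geq\max\{3,L+1\}$, $k>0$ and $b\geq h>0$. Consider all stochastic SI-situations with horizon $T$ and stationary costs in which the grand coalition has costs $k,h,b$. The supremum of their gaps is
\[
\Theta(\Lambda)\quad\text{if }L=0,\qquad\qquad\Theta\big(\Lambda+\min\{T,b/h\}^{1/3}\big)\quad\text{if }L\geq1,
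\]
where $\Lambda\sim\ln T/\ln\ln T$ and the implied constants depend only on $L$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:upper}. Every gap is at least one, which settles bounded values of either term.

If $L=0$ or $b/h\leq\sqrt T$, Proposition \ref{pr:log} applies for large $T$ with $m=\Omega(\Lambda)$. If $L\geq1$, Proposition \ref{pr:cube} gives a gap of $\Omega(\min\{T,b/h\}^{1/3})$. When $b/h>\sqrt T$, this is $\Omega(T^{1/6})$ and hence also $\Omega(\Lambda)$.
\end{proof}

\section{Regular situations and stability}

In both constructions, demand stops for a long time. We now show that the gap is bounded when the flow of aggregate demand is steady. No assumption is made on how that demand is divided among the firms.

\begin{definition}
Let $\kappa\geq1$. A situation is \emph{$\kappa$-regular} if for every $z>0$ there is a number $\mu(z)>0$ such that
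\[
\mu(z)\leq\Ex\big[\min\{d_t,z\}\mid\F_{t-1}\big]\leq\kappa\,\mu(z),\qquad t=1,\dots,T .
\]
\end{definition}

If $d_t$ has a fixed nonzero distribution and is independent of $\F_{t-1}$, the situation is 1-regular. It is $\kappa$-regular if positive demands have a fixed size distribution and occur with a conditional probability that varies by a factor of at most $\kappa$.

\begin{theorem}\label{th:reg}
In a $\kappa$-regular situation with stationary costs $k,h,b>0$, every Owen point satisfies $c(N)\leq18\kappa(L+1)\,o(N)$.
\end{theorem}

\begin{proof}
We use only the reviews of type (a). At such a review we raise the position to $A_t+I_t$ if it is lower, and otherwise we do not order. By (\ref{eq:J}), setups cost at most $4(L+1)k\sum_ty_t$.

If $t$ is a review, the backlog in period $u=t+L$ is at most $E_u$. For any other $t$ in a block $j\geq1$, put $s=\tau_j+L$. Then (\ref{c2}) gives $d(s,u)\leq\frac43(I_s+E_u)$. By (\ref{c1}), the backlog is at most
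\[
\big(E_u+\tfrac14d(s,u)-I_s\big)^+\leq\tfrac43E_u .
\]

It remains to bound the stock. Let $s$ be the period of the $l$-th order and $s'$ that of the next one, with $s'=T-L+1$ if there is none. We condition on $\F_s$ and put $z=I_s/2$. For $s\leq t<s'$ and $u=t+L$, the stock is $(A_s+2z-d(s,u))^+$. By (\ref{c4}), $I_u\geq A_s-d(s,u)$. So the stock is at most $3I_u$ unless
\[
A_s-z<d(s,u)<A_s+2z .
\]
We call such a period $u$ \emph{exposed}. Its stock is below $3z$, and we may assume $z>0$. We count exposed periods by two applications of the argument behind Wald's identity.

Let $\zeta=\min\{s'+L,T\}$, and let $\omega$ be the first $v\geq s$ with $d(s,v)>A_s-z$. Both are stopping times. Exposed periods exist only if $\omega\leq\zeta$. In that case $d(s,\zeta)>z$, because $A_s\geq2z$ by (\ref{c5}).

Let $P$ be the set of $v\in[s,\zeta)$ with $d(s,v)\leq z$. Whether $v\in P$ is known in period $v$, and $I_v\geq z$ on $P$ by (\ref{c5}). Therefore
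\[
z\Pr(\omega\leq\zeta)\leq\Ex\sum_{v\in P}\min\{d_{v+1},z\}\leq\kappa\,\mu(z)\,\Ex|P| .
\]

Every exposed period lies in the set $R$ of $v\in[\omega,T]$ with $d(\omega,v)<3z$. The sum of $\min\{d_{v+1},z\}$ over $v\in R\setminus\{T\}$ is at most $4z$. Since $\mu(z)\leq z$, this gives
\[
\Ex\big[|R|\mid\F_\omega\big]\leq1+\frac{4z}{\mu(z)}\leq\frac{5z}{\mu(z)} .
\]
The event $\omega\leq\zeta$ belongs to $\F_\omega$. So the expected number of exposed periods is at most $5\kappa\,\Ex|P|$, and their expected total stock is at most
\[
15\kappa z\,\Ex|P|\leq15\kappa\,\Ex\sum_{s\leq v<\zeta}I_v .
\]
Each period lies in $[s,\zeta)$ for at most $L+1$ orders. Summing over $l$, the expected holding cost is at most $(3+15\kappa(L+1))\,h\,\Ex\sum_uI_u$. The three parts together are at most $18\kappa(L+1)\,\Ex V$.
\end{proof}

\section{Concluding Remarks}

The stability theorem of Guardiola et al.\ (2021) does not survive uncertain demand when orders are irreversible. The size of the failure depends on what changes over time. With varying costs, the worst gap is superexponential in the number of firms. With stationary costs it is bounded independently of that number, and Theorem \ref{th:main} gives its order for $b\geq h$ and a fixed lead time. If aggregate demand is also regular, a constant fraction of the cost can be recovered.

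We leave three questions open. First, we have not determined how the constants in Theorem \ref{th:main} depend on $L$. Second, Proposition \ref{pr:cube} uses demands that are dependent over time, and we do not know whether the cube root is attained with independent periods. Third, all our examples use dependence among firms. We do not know whether, under stationary costs, the gap is bounded when demands are independent across both firms and periods.

\end{document}
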